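# Sufficient linear complementarity problems with a known bound on the solution are polynomial on average over the right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known complexity bounds of interior-point methods for sufficient linear complementarity problems grow with the handicap, which can be exponential in the input size. We remove this dependence on average without randomizing the matrices. Fix any sufficient pair of order $n$, or more generally any $P_0$-pair, and any box $0\le x\le x^0$, $0\le s\le s^0$. Let the right-hand side be uniformly distributed over the vectors for which the problem has a solution in that box. Then one affine scaling predictor and $n$ pivoting correctors, applied in a suitable order, find the exact solution with at most $n(n-1)$ pivots in expectation. A randomized version, which is given the box but not the order, needs $O(n^8\log n)$ real arithmetic operations in expectation. The existence of the order follows from the Alexandrov–Fenchel inequality.

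*Keywords:* Linear complementarity problem; Sufficient matrix; Handicap; Predictor–corrector algorithm; Average-case complexity; Mixed volume

## 1. Introduction

Interior-point methods (IPMs) solve linear programs and monotone linear complementarity problems (LCPs) in polynomial time, and most implementations follow Mehrotra's predictor–corrector scheme [11]. Kojima et al. [7] extended the theory to $P_*(\kappa)$-matrices, which by Väliaho's theorem [19] make up the class of sufficient matrices. The extension costs a factor depending on the handicap $\chi$, the least admissible $\kappa$. Liu, Liu and Liu [8] gave two Mehrotra-type algorithms for the sufficient horizontal LCP (HLCP) that do not use $\chi$ and stop after $O((1+\chi)n\log((x^0)^Ts^0/\epsilon))$ iterations. On their nonmonotone test problems, however, the iteration count stayed at 13 while $\kappa$ grew from 1 to 1000.

Whether the handicap is a real obstacle is the main complexity question for this class, because $\chi$ can be exponential in the input size [3]. Ma, Végh and Vladu [9] recently showed that $O(\min\{\sqrt n(1+\chi),\,n^{9/8}\sqrt{1+\chi}\})$ Newton steps reduce the gap by a constant factor. E.-Nagy and Végh [5] replaced $\chi$ by its best value under diagonal scaling, and showed that this value can be exponential as well. No polynomial algorithm is known even for $P$-matrices. For the larger class of $P_0$-matrices the problem is NP-complete [7].

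Probabilistic analysis is the classical way to explain such a gap between bounds and observed behaviour. Following Smale [16], Adler and Megiddo [1] and Todd [18] proved quadratic bounds on the expected number of pivots for linear programming. Anstreicher et al. [2] analysed an IPM on random data, and Spielman and Teng [17] introduced smoothed analysis. In all these works the matrix is random, at least in the signs of its rows and columns. They therefore give no guarantee for a particular matrix with a large handicap.

In this paper the matrices are arbitrary and fixed. We assume, as is usual for infeasible IPMs, that a point $(x^0,s^0)$ dominating a solution is known. We average, with respect to Lebesgue measure, over all right-hand sides for which this assumption is true. For every $P_0$-pair and every $(x^0,s^0)>0$ we prove the following.

- There is an order of the indices, independent of the right-hand side, for which Algorithm 1 finds the exact solution with at most $n(n-1)$ pivots in expectation (Theorem 2).
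- Algorithm 2 finds its own order and runs in expected time polynomial in $n$ alone, in the real-number model (Theorem 3).

To our knowledge, these are the first polynomial average-case bounds that hold for every fixed sufficient matrix, or even for every fixed $P$-matrix. Some restriction on the distribution is to be expected: if the right-hand side is uniform in a cube, the average case is as hard as the worst case (Proposition 1).

Algorithm 1 starts with Mehrotra's predictor. Each corrector then makes one more pair $(x_j,s_j)$ complementary by pivoting, so the method is not an IPM. The analysis has two ingredients. First, we continue the complementarity condition periodically outside the box, which makes the expected number of pivots computable. Second, the resulting quantities are mixed volumes. The Alexandrov–Fenchel inequality then shows that the relation "correcting $j$ may be expensive for $i$" has no cycles.

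Several tools come from earlier work. Adding one index at a time is the idea of Van der Heyden's method [20], and the path following is that of Eaves and Scarf [4]. Lemma 2 is a periodic analogue of the partition theorem of Samelson, Thrall and Wesler [14]. The closest relative of Theorem 1 is Rump's bound on cycle products [13], which is used in [9] to scale one Newton matrix at a time. Theorem 1 concerns an average over all complementary bases, and so gives one order for the whole run. Inequalities of a similar shape, for numbers of near-perfect matchings, occur in the approximation of the permanent [6].

We write $\mathcal I=\{1,\dots,n\}$ and assume $n\ge2$. The vector of ones is $e$, the unit vectors are $e_l$, and $xs$ is the componentwise product. Index sets used as subscripts select subvectors and submatrices. A *signature* is a diagonal matrix with entries $\pm1$, and $\mathbb E_S$ is the average over all signatures of the appropriate size. We count operations on real numbers: arithmetic, comparisons, uniform random draws and rounding (see Remark 2).

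Section 2 describes the problem and the distribution. Section 3 presents and analyses Algorithm 1, and Section 4 does the same for Algorithm 2. Section 5 gives examples, and Section 6 concludes.

## 2. The horizontal linear complementarity problem and the random right-hand side

Given $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the HLCP asks for $(x,s)$ with

$$Qx+Rs=b,\qquad xs=0,\qquad x,s\ge0. \tag{1}$$

The pair $(Q,R)$ is a $P_*(\kappa)$-pair if $Qu+Rv=0$ implies

$$(1+4\kappa)\sum_{u_iv_i>0}u_iv_i+\sum_{u_iv_i\le0}u_iv_i\ge0. \tag{2}$$

It is *sufficient* if this holds for some $\kappa\ge0$.

We call $(Q,R)$ a *$P_0$-pair* if $QD-R$ is nonsingular for every positive diagonal $D$, that is, if all Newton systems of an IPM are nonsingular. For $R=-I$ this says that $Q$ is a $P_0$-matrix. Every sufficient pair is a $P_0$-pair: if $(QD-R)w=0$, then (2) with $u=Dw$ and $v=-w$ gives $w=0$.

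From now on, $(Q,R)$ is a $P_0$-pair and $x^0,s^0>0$ are given. Put

$$\mathcal B=\{b:\ (1)\text{ has a solution with }x\le x^0,\ s\le s^0\}.$$

**Our probabilistic assumption is that $b$ is uniformly distributed on $\mathcal B$.** Multiplying $Q$ and $R$ on the right by $\operatorname{diag}(x^0)$ and $\operatorname{diag}(s^0)$ preserves the $P_0$ property. We may therefore assume $x^0=s^0=e$.

We use the absolute value form of the problem (see [10]). Let

$$z=x-s,\quad y=x+s,\quad T=-(Q-R)^{-1}(Q+R),\quad c=2(Q-R)^{-1}b.$$

Then (1) becomes $z=c+Ty$, $y=|z|$, and the bound on the solution becomes $z\in[-1,1]^n$.

**Lemma 1.** *Let $J\subseteq\mathcal I$. Then $\det(I-T_{JJ}S)\ge0$ for every diagonal $S$ with entries in $[-1,1]$. Moreover, $\mathbb E_S\det(I-T_{JJ}S)=1$.*

**Proof.** Let first $J=\mathcal I$, and let the entries of $S$ lie in $(-1,1)$. With $D=(I+S)(I-S)^{-1}$ we have

$$I-TS=(Q-R)^{-1}(QD-R)(I-S),$$

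which is nonsingular. The determinant equals 1 at $S=0$, so it is positive on the open cube and nonnegative on its closure. The case of a general $J$ follows by setting the entries outside $J$ to zero. The determinant is affine in each entry of $S$, so its average over the signatures is its value at $S=0$. □

Let $\phi(t)$ be the distance from $t$ to the nearest even integer, applied componentwise to vectors. Thus $0\le\phi\le1$, and $\phi(t)=|t|$ on $[-1,1]$. In the $(x_i,s_i)$-plane, the curve $y_i=\phi(z_i)$ is an infinite staircase. One of its steps is the complementarity set inside the box. For $J\subseteq\mathcal I$ define

$$F_J:\mathbb R^J\to\mathbb R^J,\qquad F_J(z)=z-T_{JJ}\phi(z),\qquad \Omega_J=F_J([-1,1]^J).$$

Our assumption says that $c$ is uniform on $\Omega_{\mathcal I}$.

A *unit cube* is a set $k+[0,1]^J$ with $k\in\mathbb Z^J$. On it $F_J$ is affine with matrix $I-T_{JJ}S$, where $S_{ll}=(-1)^{k_l}$. Modulo translations by $2\mathbb Z^J$ there is exactly one unit cube for each signature. Also $F_J(z+2k)=F_J(z)+2k$ for $k\in\mathbb Z^J$.

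A random vector $d$ is *uniform modulo 2* if its class in $\mathbb R^J/2\mathbb Z^J$ is uniformly distributed. In that case every bounded measurable set $A$ satisfies

$$\mathbb E\,\#\{k\in\mathbb Z^J:\ d\in A+2k\}=2^{-|J|}\operatorname{vol}A. \tag{3}$$

**Lemma 2.** *For almost every $d\in\mathbb R^J$, the equation $F_J(z)=d$ has exactly one solution. If $d$ is uniform on $\Omega_J$, then it is uniform modulo 2.*

**Proof.** Let $N(d)$ be the number of unit cubes whose image contains $d$. This function is periodic. By (3) and Lemma 1, its mean over a period is $\mathbb E_S|\det(I-T_{JJ}S)|=1$. The map $z\mapsto d+T_{JJ}\phi(z)$ is continuous and bounded, so Brouwer's theorem gives $N(d)\ge1$ for all $d$. Hence $N(d)=1$ almost everywhere.

The cubes on which $F_J$ is singular have images of measure zero. So for almost every $d$ the solution $z$ is unique. It lies in only one unit cube, and therefore has no integer component. Exactly one translate $z+2k$ lies in $[-1,1]^J$, and consequently exactly one translate $d+2k$ lies in $\Omega_J$. Thus the translates of $\Omega_J$ tile $\mathbb R^J$ up to a null set, which proves the second claim. □

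**Remark 1.** The set $\mathcal B$ is the union of $2^n$ parallelepipeds, one for each complementary set of columns. By Lemma 2 they overlap only in null sets. So $b$ can be generated by choosing a complementary basis of the scaled problem with probability proportional to the absolute value of its determinant, and then choosing the basic variables uniformly in $[0,1]$.

The following observation explains why we condition on the box.

**Proposition 1.** *Suppose that an algorithm solves the LCP $s=Mx+q$ in expected polynomial time for every integer $P$-matrix $M$ when $q$ is uniform on $[-1,1]^n$. Then, in the same model of computation, a randomized algorithm solves every $P$-matrix LCP with integer data in expected polynomial time.*

**Proof.** Given integer $M$ and $q$, let $\Delta\ge1$ be an integer of polynomial bit size that bounds the absolute values of all minors of $M$. Apply the algorithm to the $P$-matrix

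$$\begin{pmatrix}1&0\\ 2n\Delta q&M\end{pmatrix}$$

with a right-hand side $(g_0,g)$ uniform on $[-1,1]^{n+1}$. With probability $1/4$ we have $g_0<-1/2$. The first variable then equals $|g_0|$. The remaining variables, divided by $2n\Delta|g_0|$, solve the LCP with data $(M,q+h)$, where $\|h\|_\infty<1/(n\Delta)$.

Let $A$ be a complementary basis matrix of this solution, so that $A^{-1}(q+h)\ge0$. The entries of $|\det A|A^{-1}$ are integers of absolute value at most $\Delta$. Hence the integer vector $|\det A|A^{-1}q$ has all components greater than $-1$. It is therefore nonnegative, and $A$ solves the given LCP. We repeat the trial until it succeeds. □

## 3. The predictor–corrector algorithm and its analysis

### 3.1. The predictor–corrector algorithm

The affine scaling direction at the infeasible starting point $(e,e)$ solves

$$Q\Delta x^a+R\Delta s^a=b-Qe-Re,\qquad \Delta x^a+\Delta s^a=-e.$$

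We take the full step. It leads to the point $y=e$, $z=c+Te$.

The correctors replace the equations $y_j=1$ by $y_j=\phi(z_j)$, one index at a time. Suppose that this has been done for the indices in $J$, and let $j\notin J$ be the next index. We treat $y_j=t$ as a parameter and keep all other equations:

$$z=c+Ty,\qquad y_J=\phi(z_J),\qquad y_j=t,\qquad y_l=1\quad(l\notin J\cup\{j\}). \tag{4}$$

The solutions of (4) with $0\le t\le1$ correspond to the points $(z_J,t)$ of

$$\Gamma(J,j,d)=\{(u,t)\in\mathbb R^J\times[0,1]:\ H(u,t)=d\},$$

where

$$H(u,t)=F_J(u)-tT_{Jj},\qquad d=c_J+\sum_{l\notin J\cup\{j\}}T_{Jl}. \tag{5}$$

The map $H$ is affine on each *cell* $C\times[0,1]$, where $C$ is a unit cube. The next lemma is the standard argument of [4].

**Lemma 3.** *For almost every $d$, the set $\Gamma(J,j,d)$ has exactly one point with $t=1$. The connected component of this point is a polygonal arc that ends at $t=0$. Each segment of the arc is its intersection with a cell, and at each junction of two segments exactly one $u_i$ is an integer.*

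**Proof.** For $J=\emptyset$ the set is the segment $[0,1]$. Let $p=|J|\ge1$. We exclude the null set of those $d$ for which $F_J(u)=d+T_{Jj}$ does not have a unique solution. We also exclude $H(\sigma)$ for every face $\sigma$ of a cell, including the cell itself, such that $\dim H(\sigma)<p$. This is a countable union of null sets.

If $\Gamma$ meets a cell, then $H$ has rank $p$ there, so the intersection lies on a line. This line misses the faces of dimension less than $p$. It meets a facet only if $H$ is nonsingular on that facet, and then it crosses the facet transversally. So the intersection is a segment whose endpoints lie in the relative interiors of two facets.

A facet on which some $u_i$ is an integer constant belongs to two cells. A facet with $t=0$ or $t=1$ belongs to one. Since $\phi$ is bounded, $\Gamma$ meets finitely many cells. Thus $\Gamma$ is a finite graph whose vertices have degree one if $t\in\{0,1\}$, and degree two otherwise. The path that starts at the only vertex with $t=1$ must end at $t=0$. □

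We call a junction at which $u_i$ is an integer a *pivot on $i$*. The arc is traced by complementary pivoting, with one linear system and one ratio test for each segment.

**Algorithm 1.**

*Input:* A $P_0$-pair $(Q,R)$ scaled so that $x^0=s^0=e$, a vector $b$, and an order of $\mathcal I$.

*Step 1 (predictor).* Compute $T$ and $c$. Set $y=e$, $z=c+Te$ and $J=\emptyset$.

*Step 2.* Let $j$ be the first index in the order that is not in $J$. Let $k$ be an even integer nearest to $z_j$.

*Step 3 (corrector).* Follow the arc of Lemma 3 from $(z_J,1)$, updating $y$ and $z$ by (4). Stop at the first point where $t=|z_j-k|$.

*Step 4.* Add $j$ to $J$. If $J\ne\mathcal I$, go to Step 2. Otherwise return $x=(y+z)/2$ and $s=(y-z)/2$.

**Lemma 4.** *For every order and almost every $b\in\mathcal B$, Algorithm 1 is well defined and returns a solution of (1).*

**Proof.** For almost every $c$, Lemma 3 applies to the vectors (5) for all of the finitely many pairs $(J,j)$. At the start of Step 3 we have $t-|z_j-k|\ge0$, and at the end of the arc we have $t-|z_j-k|\le0$. So the stopping point exists. There $|z_j-k|=t\le1$, and hence $y_j=\phi(z_j)$.

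By induction, the final point satisfies $F_{\mathcal I}(z)=c$. For almost every $c\in\Omega_{\mathcal I}$ this equation has only one solution, and that solution lies in $[-1,1]^n$. Therefore $y=|z|$. □

**Remark 2.** The intermediate points may leave the box and the nonnegative orthant. Rounding occurs only in Step 2, where $|z_j|\le\|c\|_\infty+\|T\|_\infty$. Every pivot point solves a linear system formed from $T$, $c$ and integers of this magnitude, so the lengths of the numbers do not accumulate during the run.

### 3.2. Polynomial average complexity of Algorithm 1

For $i\ne j$ and a diagonal $n\times n$ matrix $S$, let $W_{ij}(S)$ be the matrix $I-TS$ with its $i$th column replaced by $Te_j$. Define

$$\gamma_{ij}=\mathbb E_S\,|\det W_{ij}(S)|. \tag{6}$$

If all matrices $I-TS$ are nonsingular, Cramer's rule shows that $\gamma_{ij}$ is the mean of $|((I-TS)^{-1}T)_{ij}|$ over the random basis of Remark 1. It thus measures how strongly $z_i$ reacts to a shift of $y_j$. These numbers take the place of the handicap in our analysis.

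**Lemma 5.** *Let $i\in J$ and $j\notin J$, and let $d$ be uniform modulo 2. Then the expected number of pivots on $i$ in $\Gamma(J,j,d)$ is at most $\gamma_{ij}$.*

**Proof.** Consider the facets $\sigma$ of cells on which $u_i$ is an integer constant. For almost every $d$, the number of pivots on $i$ is the number of such facets with $d\in H(\sigma)$.

Each such facet is the lower facet, in direction $i$, of exactly one cell. So modulo $2\mathbb Z^J$ there is one such facet for each signature $S_J$ of size $|J|$. Its edges point in the directions $u_l$, $l\in J\setminus\{i\}$, and $t$. Its image is therefore a parallelepiped of volume $|\det W^J(S_J)|$, where $W^J(S_J)$ is $I-T_{JJ}S_J$ with column $i$ replaced by $T_{Jj}$. By (3), the expected number of pivots on $i$ equals

$$\mathbb E_{S_J}|\det W^J(S_J)|. \tag{7}$$

Extend $S_J$ by zeros to a diagonal $n\times n$ matrix $\bar S$. The columns of $W_{ij}(\bar S)$ outside $J$ are the corresponding unit vectors, so $\det W^J(S_J)=\det W_{ij}(\bar S)$. Since $\det W_{ij}$ is affine in each diagonal entry, this number is the average of $\det W_{ij}(S)$ over the signatures $S$ that extend $S_J$. The triangle inequality now bounds (7) by $\gamma_{ij}$. □

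A single $\gamma_{ij}$ can be arbitrarily large. To show that large values cannot form a cycle, we use the following facts about mixed volumes. We normalize the mixed volume by the factor $n!$.

**Lemma 6.** (See [15, Section 5.1 and Theorem 7.3.1].) *The mixed volume $V(K_1,\dots,K_n)$ of nonempty compact convex sets in $\mathbb R^n$ is nonnegative and symmetric. It is linear in each argument with respect to Minkowski combinations with nonnegative coefficients. For segments,*

$$V([0,v_1],\dots,[0,v_n])=|\det(v_1,\dots,v_n)|.$$

*For every list $\mathcal C$ of $n-2$ such sets, the Alexandrov–Fenchel inequality holds:*

$$V(K,L,\mathcal C)^2\ge V(K,K,\mathcal C)\,V(L,L,\mathcal C). \tag{8}$$

**Theorem 1.** *For every $P_0$-pair and all distinct indices $i,j,k$,*

$$\gamma_{ij}\gamma_{ji}\le1,\qquad \gamma_{ij}\gamma_{jk}\le2\gamma_{ik}.$$

**Proof.** For $l\in\mathcal I$ define the parallelogram

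$$Z_l=\tfrac12[0,\,e_l-Te_l]+\tfrac12[0,\,e_l+Te_l].$$

The vectors $e_l\mp Te_l$ are the two possible $l$th columns of $I-TS$. By multilinearity and Lemma 1,

$$V(Z_1,\dots,Z_n)=\mathbb E_S|\det(I-TS)|=1. \tag{9}$$

This is the only step of the proof that uses the $P_0$ property.

Now replace $Z_i$ by a second copy of $Z_j$ and expand again. Columns $i$ and $j$ become $e_j-\sigma Te_j$ and $e_j-S_{jj}Te_j$, with independent uniform signs $\sigma$ and $S_{jj}$. If the signs agree, the determinant vanishes. If they differ, subtracting column $j$ from column $i$ turns column $i$ into $\pm2Te_j$, and the determinant is $\pm2\det W_{ij}(S)$. Hence

$$V(Z_1,\dots,Z_{i-1},Z_j,Z_{i+1},\dots,Z_n)=\gamma_{ij}. \tag{10}$$

Let $\mathcal C$ be the list of all $Z_l$ with $l\ne i,j$, and write $\langle K,L\rangle=V(K,L,\mathcal C)$. By (9), (10) and symmetry,

$$\langle Z_i,Z_j\rangle=1,\qquad \langle Z_j,Z_j\rangle=\gamma_{ij},\qquad \langle Z_i,Z_i\rangle=\gamma_{ji}.$$

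So the first inequality is (8) with $K=Z_i$ and $L=Z_j$.

For the second inequality we use an argument of Fenchel (see [15, Section 7.4]). Since $Z_k$ belongs to $\mathcal C$, formula (10) also gives

$$\langle Z_i,Z_k\rangle=\gamma_{jk},\qquad \langle Z_k,Z_j\rangle=\gamma_{ik}.$$

Let $a>0$ and apply (8) with $K=aZ_i+Z_k$ and $L=Z_j$. Mixed volumes are nonnegative, so $\langle K,K\rangle\ge2a\gamma_{jk}$. We obtain

$$(a+\gamma_{ik})^2\ge2a\,\gamma_{ij}\gamma_{jk}.$$

If $\gamma_{ik}>0$, take $a=\gamma_{ik}$. If $\gamma_{ik}=0$, divide by $a$ and let $a\to0$. In both cases $\gamma_{ij}\gamma_{jk}\le2\gamma_{ik}$. □

Call an order of $\mathcal I$ *admissible* if $\gamma_{ij}\le2$ whenever $i$ comes before $j$.

**Corollary 1.** *An admissible order exists.*

**Proof.** For distinct indices write $j\prec i$ if $\gamma_{ij}>2$. Suppose that $k\prec j$ and $j\prec i$. The first inequality of Theorem 1 gives $k\ne i$, and the second then gives $k\prec i$. So $\prec$ is a strict partial order, and every linear extension of it is admissible. □

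We can now state the main result of this section.

**Theorem 2.** *Let $(Q,R)$ be any $P_0$-pair, in particular any sufficient pair, and let $x^0,s^0>0$. There is an order of $\mathcal I$, depending only on $Q,R,x^0,s^0$, with the following property. If $b$ is uniform on $\mathcal B$, then Algorithm 1 returns an exact solution of (1) with probability one, and its expected number of pivots is at most $n(n-1)$.*

**Proof.** Take an admissible order. Correctness is Lemma 4. By Lemma 2, $c$ is uniform modulo 2. Each vector $d$ in (5) is a subvector of $c$ plus a constant, so it is also uniform modulo 2. The corrector for $j$ traverses a part of $\Gamma(J,j,d)$, where $J$ is the set of indices before $j$. By Lemma 5, the expected total number of pivots is at most

$$\sum_{i\text{ before }j}\gamma_{ij}\le2\binom n2=n(n-1).\qquad\square$$

By Markov's inequality, $n(n-1)/\delta$ pivots suffice for all right-hand sides in $\mathcal B$ outside a set of relative volume at most $\delta$.

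## 4. An algorithm that finds its own order and its analysis

### 4.1. An algorithm that finds its own order

Formula (6) has exponentially many terms, so we do not compute the numbers $\gamma_{ij}$. Instead we test the correctors on random problems with known solutions.

Let $\ell(J,j)$ be the number of segments of the arc in Lemma 3 when $d$ is uniform modulo 2. By Lemma 5,

$$\mathbb E\,\ell(J,j)\le1+\sum_{i\in J}\gamma_{ij}. \tag{11}$$

An *elementary step* is the tracing of one segment, the solution of one linear system, or the evaluation of one determinant, each of order at most $n$. It costs $O(n^3)$ operations.

**Lemma 7.** *With $O(n)$ elementary steps one can generate a vector $d$ that is uniform modulo 2, together with the starting point of the arc in $\Gamma(J,j,d)$.*

**Proof.** By Lemma 1, the numbers $2^{-|J|}\det(I-T_{JJ}S)$ form a probability distribution on the signatures. Since the determinant is affine in each entry, the probability that the first $r$ entries are $\sigma_1,\dots,\sigma_r$ equals

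$$2^{-r}\det\bigl(I-T_{JJ}\operatorname{diag}(\sigma_1,\dots,\sigma_r,0,\dots,0)\bigr).$$

So the entries can be drawn one after another, as in the usual sampling of a determinantal point process [12].

Put $u=S\xi$, where $\xi$ is uniform on $[0,1]^J$. Each unit cube in $[-1,1]^J$ is then chosen with probability proportional to the volume of its image. By Lemma 2, $F_J(u)$ is uniform on $\Omega_J$, and hence uniform modulo 2. Take $d=F_J(u)-T_{Jj}$. The starting point is $(u,1)$. □

The order is built from the last position to the first. The candidates for a position run a race, and the length of the winning run is kept as a budget for the actual corrector.

**Algorithm 2.**

*Input:* A $P_0$-pair $(Q,R)$ scaled so that $x^0=s^0=e$, and a vector $b$. Set $m=1$.

*Step 1.* Set $U=\mathcal I$.

*Step 2.* For each $j\in U$, generate $m$ independent arcs for $(U\setminus\{j\},j)$ by Lemma 7. Let the candidates $j$ take turns, tracing one segment per turn, until some candidate $j^*$ has completed all its $m$ arcs. Let $h_{j^*}$ be the total number of segments of these $m$ arcs.

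*Step 3.* Put $j^*$ in position $|U|$ of the order and remove it from $U$. If $U\ne\emptyset$, go to Step 2.

*Step 4.* Run Algorithm 1 on $b$ with this order. Abandon the run if the corrector for some $j$ needs more than $h_j$ segments. If the run is completed, return its output.

*Step 5.* If $m<2^n$, double $m$ and go to Step 1. Otherwise solve (1) by checking all complementary bases.

We call one execution of Steps 1–4 a *round*. A round *fails* if its run is abandoned. Steps 1–3 do not use $b$.

### 4.2. Polynomial average complexity of Algorithm 2

**Lemma 8.** *The number of elementary steps in a round is bounded by a random variable that depends only on the random choices of that round and has expectation $O(n^3m)$.*

**Proof.** Condition on the current set $U$. Let $j$ be the last element of $U$ in an admissible order. By (11), $\mathbb E\,\ell(U\setminus\{j\},j)\le2n$. The winner has no more segments in total than this candidate, so $\mathbb E\,h_{j^*}\le2nm$.

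The race traces at most $nh_{j^*}$ segments. Generating the at most $nm$ starting points takes $O(n^2m)$ steps. Step 4 takes $O(\sum_jh_j)$ steps, whatever $b$ is. So the round takes $O(n^3m+n\sum_jh_j)$ steps, and this bound has the stated properties. □

**Lemma 9.** *If $b$ is uniform on $\mathcal B$ and independent of the random choices of a round, then the round fails with probability at most $n(1+\ln n)/m$.*

**Proof.** Condition on the choices that led to the current set $U$. For $j\in U$ let $\ell_{j1},\dots,\ell_{jm}$ be the numbers of segments of its arcs, whether or not they are traced to the end. Define

$$G_j(h)=\Pr(\ell(U\setminus\{j\},j)>h),\qquad p_j=G_j\bigl(\max_r\ell_{jr}\bigr).$$

For $0<v<1$ let $h$ be the largest integer with $G_j(h)>v$. Then $p_j>v$ holds exactly when all $m$ samples are at most $h$. Hence

$$\Pr(p_j>v)=(1-G_j(h))^m\le \exp(-mv).$$

A union bound over the candidates gives

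$$\mathbb E\max_{j\in U}p_j\le\int_0^\infty\min\{1,\,n\exp(-mv)\}\,dv=\frac{1+\ln n}{m}.$$

Now fix all random choices of the round. The vector $d$ of the actual corrector for $j^*$ is still uniform modulo 2. Since $h_{j^*}\ge\max_r\ell_{j^*r}$, its arc has more than $h_{j^*}$ segments with probability at most $p_{j^*}\le\max_jp_j$. Taking expectations and summing over the $n$ positions proves the lemma. □

**Theorem 3.** *Let $(Q,R)$ be any $P_0$-pair, in particular any sufficient pair, and let $x^0,s^0>0$ be given. If $b$ is uniform on $\mathcal B$, then Algorithm 2 returns an exact solution of (1) with probability one. Its expected number of elementary steps is $O(n^5\log n)$, and its expected number of real arithmetic operations is $O(n^8\log n)$. The expectation is over $b$ and the random choices of the algorithm, and the constants are absolute.*

**Proof.** There are finitely many orders, so Lemma 4 holds for all of them simultaneously for almost every $b$. Also, almost every $b\in\mathcal B$ lies in a nonsingular complementary cone, so the enumeration in Step 5 finds a solution. This proves correctness.

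Imagine that all rounds $m=2^r$, $r=0,\dots,n$, are carried out on the same $b$ with independent random choices. For $r\ge1$, the algorithm executes round $r$ only if round $r-1$ fails. By Lemma 9 this event has probability at most $n(1+\ln n)2^{1-r}$. It is independent of the bound in Lemma 8 for round $r$. So round $r$ contributes at most

$$n(1+\ln n)2^{1-r}\cdot O(n^32^r)=O(n^4\log n)$$

to the expected number of steps. Round 0 contributes $O(n^3)$. The enumeration takes $O(2^n)$ steps and is reached with probability at most $n(1+\ln n)2^{-n}$. The sum of these contributions is $O(n^5\log n)$. □

## 5. Examples

We illustrate the results on three families that can be analysed by hand. In each case $x^0=s^0=e$.

**Example 1 (the nonmonotone test problems of [8]).** Here $R=-I$, and $Q$ is block diagonal with blocks $(1)$ and

$$\begin{pmatrix}0&a\\-1&0\end{pmatrix},\qquad a=1+4\kappa.$$

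We have $T=2(Q+I)^{-1}-I$. Within a block of order two, $\gamma_{12}=2a/(1+a)$ and $\gamma_{21}=2/(1+a)$. Between different blocks, $\gamma_{ij}=0$. So every order is admissible, and for $b$ uniform on $\mathcal B$ the expected number of pivots is less than $n$ for all $\kappa$.

In the next two examples we prescribe $T$ and take $Q=I-T$, $R=-(I+T)$. In both, $\det(I-TS)>0$ for all signatures. The principal minors of $-R^{-1}Q$ are the numbers $\det(I-TS)/\det(I+T)$. Hence $-R^{-1}Q$ is a $P$-matrix and the pair is sufficient.

**Example 2 (the order matters).** Let $T_{i+1,i}=3$ for $i<n$, and let all other entries be zero. All determinants $\det(I-TS)$ equal 1, so the solution $z$ is uniform on $[-1,1]^n$. We have $\gamma_{ij}=3^{i-j}$ for $i>j$, and $\gamma_{ij}=0$ for $i<j$. With the order $1,\dots,n$ there are almost surely no pivots.

With the reverse order, the last corrector moves $t$ from 1 to $|z_1|$. On each segment $3^{n-1}|\Delta t|=|\Delta z_n|\le1$. So the expected number of segments is at least $3^{n-1}/2$.

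**Example 3 (the quadratic bound is attained).** Let $T$ be skew-symmetric with $T_{ij}=1/2$ for $i<j$. Its principal minors of order $r$ equal $2^{-r}$ for even $r$ and 0 for odd $r$. Therefore, for diagonal $S$ with entries in $[-1,1]$,

$$\det(I-TS)=\tfrac12\prod_l(1+S_{ll}/2)+\tfrac12\prod_l(1-S_{ll}/2)>0.$$

It follows that $t$ is not constant on any segment of $\Gamma$. By Lemma 2 and Fubini's theorem, for almost every $d$ no two segments have overlapping ranges of $t$. So $\Gamma$ is a single arc along which $t$ decreases.

On each segment $|\Delta z_j|\le|\Delta t|$. Otherwise $\Delta z$ would be a nonzero null vector of $I-TS$, where $S$ has the slopes of $\phi$ on $J$, the entry $\Delta t/\Delta z_j$ at $j$, and zeros elsewhere.

Let $v$ be the value of $|z_j-k|$ in Step 2. At the stopping point $t\le v+(1-t)$, so the corrector passes through all values $t>(1+v)/2$. Given $c_J$ modulo 2, the number $v$ is uniform on $[0,1]$. This range of $t$ is therefore independent of $d$ modulo 2 and has mean length $1/4$.

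The count (7), restricted to a range of $t$, is multiplied by the length of that range. Moreover, (7) is at least $|\mathbb E_{S_J}\det W^J(S_J)|=|T_{ij}|=1/2$. Hence, for every order, the expected number of pivots is at least $n(n-1)/16$.

## 6. Conclusions

For every sufficient pair, and indeed every $P_0$-pair, the HLCP can be solved exactly in expected polynomial time when the right-hand side is uniform over the vectors that have a solution in a given box. The bounds count real arithmetic operations and involve neither the handicap nor any other condition number. Large sensitivities do occur, but Theorem 1 shows that on average they all respect one order of the indices.

The result concerns this distribution. It extends, with the bounds multiplied by $K$, to any distribution whose density is at most $K$ times the uniform density on $\mathcal B$. It gives no guarantee for an individual right-hand side, and it does not bound the iteration count of the Mehrotra-type algorithms of [8]. Worst-case polynomial solvability of sufficient LCPs remains open.
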